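\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\im}{\mathop{\mathrm{Im}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Extremal Spectra of Random Reactance Networks and Laplacian Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a random $LC$ network with equal concentrations of $L$ and $C$ and a large
coordination number, the effective-medium approximation predicts a semicircular
density of resonances. We ask whether any geometry realizes this prediction. We
first treat pencils $H-\lambda W$, where $W$ is any positive definite matrix and
$H$ is the randomly signed Laplacian of any weighted graph. If the influence of
each single bond tends to zero, every nondegenerate limiting density has
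unbounded support and kurtosis at least $28/13$, so it is never a semicircle.
For networks with bonds of equal strength, no parallel bonds and almost all
degrees large, we find the optimal bound. Every standardized even moment of a
limiting density is at least that of Fyodorov's full-connectivity network.
Equality in one moment of order four or higher forces the network to be nearly
regular and the whole density to be Fyodorov's. That density is also the mean
absorption profile of the hypercubic lattice in the limit of high dimension.
\end{abstract}
\maketitle

\section{Introduction}

A large random network of ideal inductors and capacitors absorbs power
\cite{Dykhne}, because its resonance frequencies fill a band. The shape of that
band is one of the basic characteristics of the network \cite{JL}.

To describe the resonances, ground the terminals and label the other nodes by
$i=1,\dots,n$. To a bond $e$ between $i$ and $j$ attach the vector
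$b_e=\delta_i-\delta_j$, and to a bond between $i$ and a terminal the vector
$b_e=\delta_i$. Each bond is an inductance $L$ ($h_e=1$) or a capacitance $C$
($h_e=-1$), independently and with equal probabilities. Up to a common factor
its admittance at frequency $\omega$ is $h_e-\lambda$, where
$\lambda=(\omega^2LC-1)/(\omega^2LC+1)$. By Kirchhoff's law the resonances are
the eigenvalues of the pencil
\begin{equation}\label{pencil}
H-\lambda W,\qquad H=\sum_e h_eb_eb_e^T,\qquad W=\sum_e b_eb_e^T .
\end{equation}
The \emph{density} of a pencil is the probability measure
$\nu=\langle n^{-1}\sum_j\delta_{\lambda_j}\rangle$, the brackets denoting the
average over the signs. It is symmetric. We write $m_{2k}(\nu)$ for its even
moments and call $m_4/m_2^2$ its kurtosis.

The effective-medium approximation (EMA) \cite{Kirk} replaces the mean of
$(H-\lambda W)^{-1}$ by $(\Sigma W)^{-1}$. For coordination number $z$ the
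effective admittance $\Sigma$ solves
\begin{equation}\label{ema}
(1-\alpha)\Sigma^2+(1-2\alpha)\lambda\Sigma+\alpha(1-\lambda^2)=0,
\qquad \alpha=2/z .
\end{equation}
The predicted density $\rho_z$ has Stieltjes transform $1/\Sigma$. Its
continuous part has sharp edges at $\pm2\sqrt{\alpha(1-\alpha)}$, and expanding
Eq.~(\ref{ema}) at large $\lambda$ gives
\begin{equation}\label{emamom}
m_2(\rho_z)=\alpha,\qquad m_4(\rho_z)=2\alpha^2-\alpha^3 .
\end{equation}
As $z\to\infty$ the rescaled $\rho_z$ becomes a semicircle, with kurtosis $2$.

Fyodorov \cite{F} remarked that EMA lacks an evident small parameter. Guided by
mean-field theory of magnets, he solved the network on the complete graph. The
answer was not the semicircle. Scaled to unit variance, it is the case $r=2$ of
the free convolution
\begin{equation}\label{gamma}
\gamma_r=(\text{Gaussian of variance }1/r)\boxplus
(\text{semicircle of variance }1-1/r).
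\end{equation}
The law $\gamma_2$ has Gaussian tails. Its fourth and sixth moments are $9/4$
and $7$, against $2$ and $5$ for the semicircle.

This raises a question that does not seem to have been asked. Is the complete
graph simply the wrong choice? One could try a lattice of high dimension, a
hierarchical network, or a carefully tuned distribution of degrees. \emph{Does
any network have the EMA density, and if not, how close can a network come?}

We give three answers.
\begin{enumerate}
\item Allow arbitrary bond strengths, parallel bonds, and even an arbitrary
positive definite $W$. Provided that the influence of each single bond tends to
zero, a nondegenerate limiting density has no sharp edge, and its kurtosis is at
least $28/13$ (Theorem~\ref{t1}). At finite mean coordination number $z>2$, no
sequence of networks has the limit $\rho_z$ (Proposition~\ref{p1}).
\item For bonds of equal strength, no parallel bonds and almost all degrees
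large, Fyodorov's choice is optimal. Among limiting densities of unit variance,
$\gamma_2$ minimizes all even moments at once. Any one moment of order at least
four characterizes it, and it occurs exactly for nearly regular networks
(Theorem~\ref{t2}).
\item On the hypercubic lattice of dimension $d\to\infty$, the conductivity
itself departs from EMA at leading order inside the resonance band. Its mean
absorption profile is $\gamma_2$ (Theorem~\ref{t3}).
\end{enumerate}

Let us recall what is known. Bryc, Dembo and Jiang \cite{BDJ} proved the law
$\gamma_2$ for Laplacians with i.i.d.\ entries and found its moments. Huang and
Landon \cite{HL} obtained it down to small scales for Erd\H{o}s--R\'enyi graphs,
together with Wigner--Dyson statistics in the bulk. For variance profiles
converging to a graphon, Chatterjee and Hazra \cite{CH} expressed the moments as
sums over trees; our Appendix adapts this type of expansion to arbitrary
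networks. Random graphs with fluctuating degrees have been treated by the cavity
method \cite{cavity}, and for their adjacency matrices the kurtosis has been
related to the variance of the degrees \cite{MS}. These works compute the
density of a given ensemble. We are not aware of an extremal property of
$\gamma_2$.

On the side of EMA, Luck \cite{Luck} compared it with the weak-disorder
expansion on lattices, where sums like our $F$ below measure its error. The law
$\rho_z$ is that of the Jacobi ensemble, which has been proposed as a model of
the resonances \cite{OB}. It does arise when the $b_e$ are replaced by a
sufficiently incoherent tight frame \cite{Kun}. For frames of unit vectors the
Jacobi moments of order up to four are known lower bounds \cite{HZG}. Our
results show that the vectors of a network stay a definite distance above the
bound of order four. Ensembles interpolating between the Gaussian and the
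semicircle appear in \cite{AE}. The entropy argument of Sec.~III is the one used
to prove Sidorenko's inequality for trees, see \cite{LS}.

In Sec.~II we study pencils with a general $W$. Section~III contains the optimal
bounds for networks, and Sec.~IV treats the conductivity of the lattice.

\section{Absence of a semicircle law for Laplacian pencils}

A \emph{Laplacian pencil} has $H=\sum_eh_ec_eb_eb_e^T$, with arbitrary strengths
$c_e>0$ and with parallel bonds allowed, and an arbitrary nonrandom $W>0$. Its
eigenvalues are those of
\begin{equation}\label{X}
X=W^{-1/2}HW^{-1/2}=\sum_eh_e\sqrt{a_e}\,u_eu_e^T,\qquad
\sqrt{a_e}=c_e\,b_e^TW^{-1}b_e ,
\end{equation}
where $u_e$ is the unit vector along $W^{-1/2}b_e$. Flipping the bond $e$ moves
each eigenvalue by at most $2\sqrt{a_e}$. Any rescaling of the spectrum can be
absorbed in $W$. Sequences are indexed by $N$, and moments of a limit may be
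infinite.

\begin{theorem}\label{t1}
Consider Laplacian pencils with $\max_ea_e\to0$ whose densities $\nu_N$ converge
weakly to a probability measure $\nu\ne\delta_0$. Then
\[
m_4(\nu)\ge\tfrac{28}{13}\,m_2(\nu)^2 ,
\]
and there is $v>0$ such that $m_{2k}(\nu)\ge(2k-1)!!\,v^k$ for all $k\ge1$. In
particular, $\nu$ has unbounded support.
\end{theorem}

Some condition on single bonds is needed. With $W=1$ and one bond from each node
to the ground, $X$ is diagonal with entries $\pm c_i$, and any symmetric law can
occur.

Introduce
\[
t_{ef}=u_e^Tu_f,\qquad S=\langle X^2\rangle=\sum_ea_eu_eu_e^T,\qquad
F=\sum_{e,f}a_ea_ft_{ef}^4\le\Tr S^2 .
\]
Averaging over the signs gives
\begin{equation}\label{four}
\langle\Tr X^2\rangle=\Tr S=\sum_ea_e,\qquad
\langle\Tr X^4\rangle=2\Tr S^2+F-2\sum_ea_e^2 .
\end{equation}
The theorem rests on two deterministic inequalities.

\begin{lemma}\label{l1}
For every Laplacian pencil:

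(a) $2\Tr S^2+F\ge\frac{28}{13}(\Tr S)^2/n$.

(b) If $\|S\|<1$ and $\Tr S\ge\epsilon n$, then $F\ge c(\epsilon)n$, where
$c(\epsilon)>0$ depends only on $\epsilon>0$.
\end{lemma}

\begin{proof}
Merge parallel bonds, adding their $a_e$. This changes neither $S$ nor $F$. By
continuity we may assume that every node has a bond to the ground. Put
\[
\kappa_e=\frac{a_e}{b_e^TW^{-1}b_e},\qquad K=\sum_e\kappa_eb_eb_e^T>0 .
\]
Then $S=W^{-1/2}KW^{-1/2}$ has the same eigenvalues as
$\tilde S=K^{1/2}W^{-1}K^{1/2}$.

For a nonempty set $U$ of nodes, let $\partial U$ be the set of bonds with
exactly one end in $U$. Define
\[
k_U=\sum_{e\in\partial U}\kappa_e,\qquad p_e=p_{Ue}=\kappa_e/k_U,\qquad
\phi_U=K^{1/2}1_U/\sqrt{k_U}.
\]
The $p_e$ sum to one over $\partial U$, and $\phi_U$ is a unit vector. Since
$W^{-1/2}K1_U=\sum_{e\in\partial U}\pm\sqrt{\kappa_ea_e}\,u_e$,
\begin{equation}\label{cut}
\phi_U^T\tilde S\phi_U\le
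\sum_{e,f\in\partial U}\sqrt{p_ea_ep_fa_f}\,|t_{ef}| .
\end{equation}

(a) By homogeneity assume $\Tr S=n$. For $\theta>0$ the inequality between the
arithmetic and geometric means of four numbers gives
\[
\theta\sqrt{p_ea_ep_fa_f}\,|t_{ef}|\le
a_ea_ft_{ef}^4+\frac\theta8a_ep_f+\frac\theta8a_fp_e+\frac{\theta^2}4p_ep_f .
\]
Apply it to the terms $e\ne f$ of Eq.~(\ref{cut}) with $U=\{i\}$. With all sums
running over bonds at $i$,
\[
\theta\,\phi_i^T\tilde S\phi_i\le\sum_{e\ne f}a_ea_ft_{ef}^4
+\frac\theta4\sum_ea_e+\frac{3\theta}4\sum_ep_ea_e
+\frac{\theta^2}4\Big(1-\sum_ep_e^2\Big).
\]
Now sum over $i$. Two different bonds share at most one node, so the first terms
add up to at most $F-\sum_ea_e^2$. The second terms add up to at most
$\theta n/2$.

Write $p,p'$ for the values of $p_{ie}$ at the two ends of $e$, with $p'=0$ at
the ground. The matrix $B=\sum_i\phi_i\phi_i^T$ satisfies $\Tr B=n$ and
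$\Tr(B-1)^2=\sum_{i\ne j}(\phi_i^T\phi_j)^2=2\sum_epp'$. Also
$\Tr(\tilde S-1)^2=\Tr S^2-n$. Hence the left-hand sides add up to
\[
\theta\Tr\tilde SB=\theta n+\theta\Tr(\tilde S-1)(B-1)
\ge\theta n-2(\Tr S^2-n)-\frac{\theta^2}4\sum_epp' .
\]
Collecting terms,
\[
2\Tr S^2+F\ge\Big(2+\frac\theta2-\frac{\theta^2}4\Big)n+
\sum_e\Big[a_e^2-\frac{3\theta}4a_e(p+p')
+\frac{\theta^2}4(p^2-pp'+p'^2)\Big].
\]
Minimizing over $a_e$ shows that the bracket is at least
\[
\frac{\theta^2}{64}\big[7(p^2+p'^2)-34pp'\big]\ge
-\frac{5\theta^2}{32}(p^2+p'^2).
\]
Since $\sum_e(p^2+p'^2)\le n$, we get
$2\Tr S^2+F\ge(2+\theta/2-13\theta^2/32)n$. Take $\theta=8/13$.

(b) Single nodes no longer suffice, because $\tilde S$ may live on directions
almost orthogonal to all the $\phi_i$. We construct a better family of sets by
merging clusters, starting from the $n$ single nodes.

Suppose $j$ clusters are left. Let $K_j$ be the matrix of the form $K$ in the
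basis of their indicators. Let $\bar b_e$ be the vector with components
$b_e^T1_U$, where $U$ runs over the clusters, and put
$R_e=\bar b_e^TK_j^{-1}\bar b_e$. As $\sum_e\kappa_eR_e=j$, the average over
clusters of
\[
\frac12\sum_{e\in\partial U}\kappa_eR_e+\frac{j|U|}n
\]
is at most $2$. So some cluster $U_j$ has $|U_j|\le2n/j$ and a bond
$e\in\partial U_j$ with $R_e\le4/k_{U_j}$. Merge $U_j$ with the cluster at the
other end of $e$. If that end lies in no cluster, discard $U_j$.

The indicators of $U_j$ and of the $j-1$ remaining clusters are related to the
old indicators by a matrix of determinant $\pm1$. In the new basis
$\bar b_e=(\pm1,0,\dots,0)^T$, so Cramer's rule gives
$\det K_{j-1}=R_e\det K_j$, with $\det K_0=1$. Multiplying over all steps, we
find that $B=\sum_j\phi_{U_j}\phi_{U_j}^T$ satisfies
\[
\det B=\frac{\det K}{\prod_jk_{U_j}}\ge4^{-n},\qquad \Tr B=n .
\]

Put $\eta=\epsilon/4$. The negative logarithms of the eigenvalues of $B$ have
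total modulus at most $(1+\ln4)n<3n$. So at most $\eta n$ eigenvalues lie below
$e^{-3/\eta}$. After deleting the terms $j\le\eta n$ from $B$, at most $2\eta n$
do. Since $\|\tilde S\|<1$,
\[
\sum_{j>\eta n}\phi_{U_j}^T\tilde S\phi_{U_j}\ge
e^{-3/\eta}(\Tr S-2\eta n)\ge2\eta e^{-3/\eta}n .
\]
The sets in this sum have fewer than $2/\eta$ nodes, and those containing a
given node are strictly nested. Each bond therefore lies in at most $J=4/\eta$
of their boundaries. The summand of Eq.~(\ref{cut}) is the geometric mean of
$a_ea_ft_{ef}^4$, $a_ep_f$, $a_fp_e$ and $p_ep_f$. H\"older's inequality in
$(j,e,f)$ now gives
$(2\eta e^{-3/\eta}n)^4\le JF\cdot(Jn)^2\cdot n$, which proves (b).
\end{proof}

To pass to weak limits we must discard a small fraction of large eigenvalues.
The number of eigenvalues of a pencil above $s$ is the largest dimension of a
subspace on which $H-sW>0$. Let ${\cal N}_W(s)$ count the eigenvalues of modulus
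greater than $s>0$. It follows that
\begin{equation}\label{compare}
W'\le\tau W\text{ on a subspace of codimension }j
\quad\Longrightarrow\quad
{\cal N}_{W'}(s/\tau)\ge{\cal N}_W(s)-2j .
\end{equation}
Likewise, restricting a pencil to a subspace of codimension $j$ cannot increase
${\cal N}_W(s)$, and lowers it by at most $2j$.

\begin{lemma}\label{l2}
Let $\nu_N\to\nu$ weakly. Suppose that for each cutoff $\Lambda$ there are
measures $\nu_N^\Lambda$ with every moment bounded in $N$, such that for all
$s>0$ and $\tau>1$
\[
\nu_N^\Lambda(|x|>s)\le\nu_N(|x|>s)\le
\nu_N^\Lambda(|x|>s/\tau)+\delta_{N,\Lambda,\tau},\qquad
\lim_{\Lambda\to\infty}\limsup_N\delta_{N,\Lambda,\tau}=0 .
\]
Then for $k\ge1$ we have $\limsup_Nm_{2k}(\nu_N^\Lambda)\le m_{2k}(\nu)$, and
$\liminf_Nm_{2k}(\nu_N^\Lambda)\to m_{2k}(\nu)$ as $\Lambda\to\infty$.
\end{lemma}

\begin{proof}
Integrate the two inequalities against $2ks^{2k-1}ds$. For the first, use the
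reverse Fatou lemma, with a majorant supplied by the moment of order $2k+2$. For
the second, integrate over $0<s<s_0$, let $N\to\infty$ and $\Lambda\to\infty$,
and then let $s_0\to\infty$ and $\tau\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
The function $\ln\det M-\Tr M-(2\Lambda)^{-1}\sum_ea_e(u_e^TMu_e)^2$ attains a
maximum on positive definite matrices. There it satisfies the matrix Dyson
equation (cf.\ \cite{HRS})
\[
M^{-1}=1+\Lambda^{-1}\sum_ea_e(u_e^TMu_e)\,u_eu_e^T .
\]
Let $\nu_N^\Lambda$ be the density of $X'=M^{1/2}XM^{1/2}$. Up to a fixed
rotation, $X'$ is the matrix (\ref{X}) of the Laplacian pencil with
$W'=W^{1/2}M^{-1}W^{1/2}\ge W$. We mark its data by primes. Then
\[
a'_e\le a_e,\qquad S'=\Lambda(1-M),\qquad \|S'\|<\Lambda .
\]
The noncommutative Khintchine inequality
$\langle\Tr X'^{2k}\rangle\le C_k\Tr S'^k$ \cite{LP} bounds all moments of
$\nu_N^\Lambda$. The first inequality of Lemma~\ref{l2} follows from
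Eq.~(\ref{compare}).

Put $\epsilon_N=n^{-1}\Tr(1-M)$. By Eq.~(\ref{four}),
$m_2(\nu_N^\Lambda)=\Lambda\epsilon_N$ and
$m_4(\nu_N^\Lambda)\le3\Lambda^2\epsilon_N$. Integrating
$y\le\min(y,6)+y^2/6$, with $y=x^2/\Lambda$, against $\nu_N^\Lambda$ gives
\[
\epsilon_N\le2\int\min(x^2/\Lambda,6)\,d\nu_N(x).
\]
This tends to zero as $N\to\infty$ and then $\Lambda\to\infty$. Moreover,
$W'\le\tau W$ on a subspace of codimension at most
$n\epsilon_N/(1-\tau^{-1})$. So Lemma~\ref{l2} applies. By Eq.~(\ref{four}) and
Lemma~\ref{l1}(a),
\[
m_4(\nu_N^\Lambda)\ge\tfrac{28}{13}\,m_2(\nu_N^\Lambda)^2-2\Lambda\max_ea_e ,
\]
and the first assertion follows.

For the second, fix $\Lambda$ with $\liminf_Nm_2(\nu_N^\Lambda)>0$.
Lemma~\ref{l1}(b), applied to $X'/\sqrt\Lambda$, gives $F'\ge v\Lambda n$ for
some $v>0$ and all large $N$. By Jensen's inequality,
\[
\Lambda\Tr X'^{2k}\ge\Tr S'X'^{2k}\ge\sum_ea'_e(u_e'^TX'u'_e)^{2k}.
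\]
The variable $u_e'^TX'u'_e$ is a sum of independent, symmetric, uniformly small
terms, with variance $q_e=\sum_fa'_ft_{ef}'^4\le\Lambda$. Its moment of order
$2k$ is therefore $(2k-1)!!\,q_e^k+o(1)$, uniformly in $e$. Finally,
$\sum_ea'_eq_e=F'$ and $\sum_ea'_e\le\Lambda n$, so
\[
\sum_ea'_eq_e^k\ge F'^k/(\Lambda n)^{k-1}\ge\Lambda n\,v^k .
\]
Lemma~\ref{l2} completes the proof.
\end{proof}

At finite coordination number single bonds do matter, and a direct argument is
available.

\begin{proposition}\label{p1}
Consider networks with arbitrary strengths, so that
$W=\sum_ec_eb_eb_e^T>0$, and with $m$ bonds, where $2m/n\to z\in(2,\infty)$.
Their densities do not converge to $\rho_z$.
\end{proposition}

\begin{proof}
Suppose they do. The spectra lie in $[-1,1]$, so the moments converge to those
in Eq.~(\ref{emamom}). The matrix $\Pi_{ef}=\sqrt{c_ec_f}\,b_e^TW^{-1}b_f$ is an
orthogonal projector of rank $n$, with $\Pi_{ee}^2=a_e$ and
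$F=\sum_{e,f}\Pi_{ef}^4$. From $\sum_e\Pi_{ee}=n$ and $m_2\to\alpha$ we get
$\sum_e(\Pi_{ee}-\alpha)^2=o(n)$. Equation~(\ref{four}) then gives
\[
m_4\ge2\alpha^2-\alpha^3+n^{-1}\sum_{e\ne f}\Pi_{ef}^4-o(1).
\]
For large $N$, at least $n/2$ nodes have at most $3z$ bonds, all with
$\Pi_{ee}\le(1+\alpha)/2$. The projector fixes the vector
$(\sqrt{c_e}\,b_e(i))_e$, so its block on the bonds at such a node $i$ has the
eigenvalue $1$. By Gershgorin's theorem this block has an off-diagonal entry of
modulus at least $(1-\alpha)/(6z)$. A pair of bonds serves at most two nodes.
Hence $n^{-1}\sum_{e\ne f}\Pi_{ef}^4$ stays bounded away from zero, a
contradiction.
\end{proof}

\section{Extremal property of the ``full-connectivity'' $LC$ network}

We return to the pencil (\ref{pencil}). At no extra cost we allow a bond to
couple up to $r$ nodes, where $r\ge2$ is fixed. Let $d_i=W_{ii}$ be the degree
of node $i$. Throughout this section we assume:
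\begin{itemize}
\item each $b_e$ has entries $0,\pm1$, of which at most $r$ are nonzero, and
$W>0$;
\item two different bonds have at most one node in common;
\item almost all degrees are large: $n^{-1}\sum_i1/d_i\to0$.
\end{itemize}
Ordinary networks have $r=2$. No expansion, symmetry or comparability of degrees
is assumed.

A sequence of networks is \emph{nearly regular}, of degree $z=z_N$, if there are
sets $V_0$ of $(1-o(1))n$ nodes such that $d_i/z\to1$ uniformly on $V_0$, and
$(1+o(1))nz/r$ bonds have $r$ nodes in $V_0$. For $r=2$ the full-connectivity
network is an example. For any $r$ one can take the $(r-1)$-subsets of a large
set as nodes and its $r$-subsets as bonds, and add one bond from each node to
the ground.

\begin{theorem}\label{t2}
Under the above assumptions, let $\zeta=\zeta_N>0$ be arbitrary. Suppose that
the density of the scaled resonances $\sqrt\zeta\,\lambda_j$ converges weakly to
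a probability measure $\nu\ne\delta_0$. Then:

(i) $m_{2k}(\nu)\ge m_{2k}(\gamma_r)\,m_2(\nu)^k$ for every $k\ge1$.

(ii) $\displaystyle\liminf_{x\to\infty}x^{-2}\ln\nu([x,\infty))\ge
-\frac r{2m_2(\nu)}$.

(iii) If $m_2(\nu)<\infty$ and equality holds in (i) for one $k\ge2$, then the
networks are nearly regular and $\nu$ is a rescaled $\gamma_r$.

Conversely, for nearly regular networks the density with $\zeta=z/r$ converges
to $\gamma_r$.
\end{theorem}

We need the moments of $\gamma_r$. Draw a pairing $\pi$ of $2k$ points on a
circle as $k$ chords, and let $\chi(\pi)$ be the number of chords that cross at
least one other chord. Then
\begin{equation}\label{gmom}
m_{2k}(\gamma_r)=\sum_\pi r^{-\chi(\pi)} ,
\end{equation}
see \cite{BDJ} for $r=2$ and \cite{BB} in general. This is the free
moment--cumulant formula, since the free cumulants of the standard Gaussian
count connected chord diagrams \cite{Lehner}. The moments (\ref{gmom}) are at
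most $(2k-1)!!$, so they determine $\gamma_r$.

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{Step 1: replacing $W$ by its diagonal.}
Let $D={\rm diag}(d_i)$. Off the diagonal $|W_{ij}|\le1$, and row $i$ has at
most $(r-1)d_i$ such nonzero entries. Hence
\[
\Tr(D^{-1/2}WD^{-1/2}-1)^2=\sum_{i\ne j}\frac{W_{ij}^2}{d_id_j}
\le\sum_{i\ne j}\frac{W_{ij}^2}{d_i^2}\le(r-1)\sum_i\frac1{d_i}=o(n).
\]
So for each $\tau>1$ we have $D/\tau\le W\le\tau D$ on a subspace of codimension
$o(n)$. By Eq.~(\ref{compare}), whatever $\zeta$ is, the scaled resonances have
the same weak limit as the eigenvalues of
\[
Y=\sqrt\zeta\,D^{-1/2}HD^{-1/2}.
\]
From now on $\nu_N$ is the density of $Y$. Its entries have variances
\[
v_{ij}=\frac{\zeta}{d_id_j}\,\#\{e:\ e\ni i,j\},\qquad v_{ii}=\frac\zeta{d_i}.
\]
Since $m_2(\nu_N)\le r\zeta n^{-1}\sum_i1/d_i$ and $\nu\ne\delta_0$, we must
have $\zeta\to\infty$.

\emph{Step 2: the cutoff.}
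Let $V=\{i:v_{ii}\le\Lambda\}$, and let $U$ be its complement. We show that $U$
is small. Let $Q$ be the block of $D^{-1/4}HD^{-1/4}$ on $U$. As in Step 1,
$\langle\Tr Q^2\rangle\le r|U|$. Each $Q_{ii}$ has second moment $1$ and fourth
moment at most $3$, so
$\langle\Tr|Q|\rangle\ge\sum_i\langle|Q_{ii}|\rangle\ge|U|/2$. By the
Cauchy--Schwarz inequality, $Q$ has on average at least $|U|/(16r)$ eigenvalues
of modulus above $1/4$. On vectors supported in $U$ we have
$D\le(\zeta/\Lambda)^{1/2}D^{1/2}$. Equation~(\ref{compare}) therefore gives
\[
|U|/n\le16r\,\nu_N\big(|x|>\sqrt\Lambda/4\big),
\]
which tends to zero as $N\to\infty$ and then $\Lambda\to\infty$.

Let $Y_V$ be the block of $Y$ on $V$, and let $\nu_N^\Lambda$ be its mean
eigenvalue counting measure divided by $n$. The inequalities of Lemma~\ref{l2}
hold with $\delta=2|U|/n$. The required bound on the moments comes from the next
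step.

\emph{Step 3: the moments.}
In this step and the next, $V$ may be any nonempty set on which
$v_{ii}\le\Lambda$. Its row sums obey
\begin{equation}\label{rows}
s_i:=\sum_{j\in V}v_{ij}=\frac1{d_i}\sum_{e\ni i}\ \sum_{j\in e\cap V}v_{jj}
\le r\max_{j\in V}v_{jj}.
\end{equation}
The uncrossed chords of a pairing $\pi$ cut the disc into regions. The regions
are the vertices of a tree whose edges are these chords, and every crossed chord
lies in a single region. Label each region by a node of $V$. Give an uncrossed
chord between labels $i,j$ the weight $v_{ij}$, and a crossed chord in a region
labelled $i$ the weight $v_{ii}$. Let $Z_\pi$ be the sum over all labellings of
the product of the weights. We prove in the Appendix that, for $\zeta\ge1$,
\begin{equation}\label{expansion}
\langle\Tr Y_V^{2k}\rangle=\sum_\pi Z_\pi+O(n/\zeta),
\end{equation}
with a constant depending only on $k,r,\Lambda$. Summing over the leaves of the
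tree one at a time gives
\begin{equation}\label{upper}
Z_\pi\le n\,r^{-\chi(\pi)}\big(r\max_{i\in V}v_{ii}\big)^k .
\end{equation}

\emph{Step 4: a lower bound for each diagram.}
Put $\mu=n^{-1}\sum_{i\in V}s_i=n^{-1}\langle\Tr Y_V^2\rangle$. We claim that
\begin{equation}\label{lower}
Z_\pi\ge n\,r^{-\chi(\pi)}\mu^k .
\end{equation}
With $w_e=\sum_{j\in e\cap V}1/d_j$ we have
$s_i=(\zeta/d_i)\sum_{e\ni i}w_e$ and $n\mu=\zeta\sum_ew_e^2$. The
Cauchy--Schwarz inequality at each node gives
\begin{equation}\label{key}
\sum_{i\in V}\frac{s_i^2}{v_{ii}}
=\sum_{i\in V}\frac\zeta{d_i}\Big(\sum_{e\ni i}w_e\Big)^2
\le\zeta\sum_{i\in V}\sum_{e\ni i}w_e^2\le rn\mu .
\end{equation}
Since $(n\mu)^2\le\sum_iv_{ii}\sum_is_i^2/v_{ii}$, it follows also that
\begin{equation}\label{diag}
n^{-1}\sum_{i\in V}v_{ii}\ge\mu/r .
\end{equation}

Now root the tree and label it at random. The root gets the label $i$ with
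probability $P_i=s_i/(n\mu)$. A child of a region labelled $i$ gets the label
$j$ with probability $v_{ij}/s_i$. As $v_{ij}$ is symmetric, every label has the
law $P$. The weight of a labelling, divided by its probability, is a product of
three kinds of factors: $1/P_i$ at the root, $s_i$ at the parent of each of the
$k-\chi$ tree edges, and $v_{ii}$ for each of the $\chi=\chi(\pi)$ crossed
chords. By Jensen's inequality,
\begin{align*}
\ln Z_\pi&\ge\sum_iP_i\big[-\ln P_i+(k-\chi)\ln s_i+\chi\ln v_{ii}\big]\\
&=\ln(n\mu^k)+(k-1)\sum_iP_i\ln(nP_i)-\chi\sum_iP_i\ln\frac{s_i}{v_{ii}} .
\end{align*}
The middle sum is nonnegative because $P$ lives on at most $n$ points. The last
sum is at most $\ln\sum_iP_is_i/v_{ii}\le\ln r$, by Eq.~(\ref{key}). This proves
Eq.~(\ref{lower}). Together with Eqs.~(\ref{gmom}), (\ref{expansion}) and
Lemma~\ref{l2}, it proves (i).

For nearly regular networks take $\zeta=z/r\to\infty$ and $V=V_0$. Then
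$v_{ii}\to1/r$ uniformly on $V_0$, and the count of bonds gives $\mu\to1$. The
bounds (\ref{upper}) and (\ref{lower}) match, so the moments of $Y_{V_0}$ tend
to those of $\gamma_r$. Only $o(n)$ nodes have been removed, and the converse
statement follows.

\emph{Step 5: equality.}
Assume the hypothesis of (iii) and put $\bar v=m_2(\nu)/r$. Take $V$ as in Step
2. Set $y_i=v_{ii}$ on $V$ and $y_i=0$ elsewhere. Since $k\ge2$, some pairing
has all its chords crossed, and for it $Z_\pi=\sum_iy_i^k$. Using
Eq.~(\ref{lower}) for the other pairings, we get
\[
n^{-1}\sum_iy_i^k\le(\mu/r)^k+m_{2k}(\nu_N^\Lambda)-m_{2k}(\gamma_r)\mu^k
+O(1/\zeta).
\]
As $N\to\infty$ and then $\Lambda\to\infty$, the right-hand side tends to
$\bar v^k$. In view of Eq.~(\ref{diag}), in the same limit
\[
n^{-1}\sum_i\big[y_i^k-\bar v^k-k\bar v^{k-1}(y_i-\bar v)\big]\to0 .
\]
The summands are nonnegative. For $0<\epsilon<\bar v$, a node with
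$|v_{ii}-\bar v|\ge\epsilon$ also has $|y_i-\bar v|\ge\epsilon$, so its summand
exceeds a positive constant independent of $\Lambda$. There are therefore only
$o(n)$ such nodes. Letting $\epsilon\to0$ slowly, we obtain sets $V_0$ of
$(1-o(1))n$ nodes on which $d_i/z\to1$ uniformly, where $z=\zeta/\bar v$.

The block $Y_{V_0}$ has limiting density $\nu$ and bounded moments, so its
second moment tends to $r\bar v$. With $n_e=|e\cap V_0|$, this says that
$\sum_en_e^2\sim rnz$. On the other hand $\sum_en_e\sim nz$. Thus
$\sum_en_e(r-n_e)=o(nz)$, and $(1+o(1))nz/r$ bonds have $n_e=r$. The networks
are nearly regular, and the converse statement identifies $\nu$.

\emph{Step 6: the tail.}
Fix $0<a<m_2(\nu)/r$ and choose $\Lambda$ with $\liminf_N\mu>ra$. By
Eq.~(\ref{diag}), at least $cn$ nodes have $a\le v_{ii}\le\Lambda$, for some
$c>0$ and all large $N$. Their degrees are at least $\zeta/\Lambda$, so the
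central limit theorem applies to their entries $Y_{ii}$.

The off-diagonal part $O$ of $Y_V$ satisfies
$\langle\Tr O^{2k}\rangle\le n(4r\Lambda)^k+O(n/\zeta)$ for every $k$, see the
Appendix. Hence on average only $o(n)$ of its eigenvalues exceed
$3\sqrt{r\Lambda}$ in modulus. Weyl's inequalities and interlacing now give, for
$x>0$ and a standard Gaussian variable $\xi$,
\[
\nu([x,\infty))\ge c\,{\rm Prob}\big(\sqrt a\,\xi>x+3\sqrt{r\Lambda}\big).
\]
Letting $x\to\infty$ and then $a\uparrow m_2(\nu)/r$ proves (ii).
\end{proof}

The constant in (ii) is attained by $\gamma_r$, which is the law of a bounded
perturbation of a Gaussian variable of variance $1/r$.

\section{Absorption in a lattice of high dimension}

EMA is primarily a theory of the conductivity, so we also compute that quantity.
Take the periodic lattice $(\mathbb Z/\ell\mathbb Z)^d$, with $\ell\ge3$ and
$n=\ell^d$. Put a unit electromotive force on each bond of the set $E$ of bonds
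along the first axis, oriented in its direction. Then $\sum_{e\in E}b_e=0$, and
Kirchhoff's law gives the mean current per bond of $E$ as
\[
\Sigma_d(\lambda)=\frac1n\Big[\sum_{e\in E}(h_e-\lambda)
-q^T(H-\lambda W)^{-1}q\Big],\qquad q=\sum_{e\in E}h_eb_e .
\]
The inverses of $H-\lambda W$ and of $W$ are taken on vectors of zero sum.

\begin{theorem}\label{t3}
For every nonreal $x$, uniformly in $\ell\ge3$,
\[
\lim_{d\to\infty}\sqrt d\,\big\langle\Sigma_d(x/\sqrt d)\big\rangle
=-x-\int\frac{d\gamma_2(y)}{y-x}.
\]
\end{theorem}

Equation~(\ref{ema}) gives the same formula with the semicircle in place of
$\gamma_2$.

\begin{proof}
Let $\lambda=x/\sqrt d$. Constants $C$ depend only on $x$. Split
$H=H_E+H_\perp$, where $H_E$ contains the bonds of $E$, and put
$G=(H_\perp-2d\lambda)^{-1}$. This matrix is independent of the signs on $E$,
does not connect different layers, and satisfies $\|G\|^2\le C/d$. Hence
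$\langle q^TGq\rangle=2\langle\Tr G\rangle$. The layers are regular of degree
$2(d-1)$, so by Steps 3 and 4 of Sec.~III
\[
\frac{\sqrt d}n\langle q^TGq\rangle\to\int\frac{d\gamma_2(y)}{y-x}.
\]
It remains to show that $\phi=Gq$ is a good approximate solution. Its residual
is $\psi=(H-\lambda W)\phi-q=H_E\phi+\lambda(2d-W)\phi$, and
\[
q^T(H-\lambda W)^{-1}q-q^TGq=-\psi^T\phi+\psi^T(H-\lambda W)^{-1}\psi .
\]
Put $\Delta=\psi^\dagger W^{-1}\psi$. Since $\phi^\dagger W\phi\le Cn$, the
right-hand side has modulus at most $C\sqrt{n\Delta}+C\sqrt d\,\Delta$. It is
therefore enough to prove $\langle\Delta\rangle=o(n/d)$.

Let $w$ be a real unit eigenvector of $W$ with eigenvalue $2dy\ne0$. Since
$\sum_{e\in E}b_eb_e^T\le4$, we have $\langle|w^T\phi|^2\rangle\le C/d$. Next,
\[
w^TH_E\phi=\sum_{e,f\in E}h_eh_f\,(w^Tb_e)(b_e^TGb_f).
\]
The terms $e\ne f$ have total mean square at most
$2\sum_{e,f}(w^Tb_e)^2\langle|b_e^TGb_f|^2\rangle\le C/d$. The terms $e=f$ add
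up to $\Tr\Omega G$, where $\Omega$ is diagonal with entries
$\sum_{e\in E,\,e\ni i}w^Tb_e$. We have $\Tr\Omega=0$ and $\Tr\Omega^2\le C$. By
translation invariance $\langle\Tr\Omega G\rangle=0$. For large $d$, flipping a
bond $e\notin E$ changes $\Tr\Omega G$ by at most $4|b_e^TG\Omega Gb_e|$, by the
rank-one resolvent formula. The Efron--Stein inequality bounds the variance by
$Cd\,\langle\|G\Omega G\|_{\rm HS}^2\rangle\le C/d$. Summing over an orthonormal
basis of eigenvectors, we get
\begin{equation}\label{Delta}
\langle\Delta\rangle\le\frac Cd\sum_{y\ne0}\frac{d^{-1}+(1-y)^2}y .
\end{equation}

For a uniformly chosen eigenvalue, $y=d^{-1}\sum_{j=1}^d(1-\cos k_j)$, with
independent $k_j$ uniform on the multiples of $2\pi/\ell$. The mean of $(1-y)^2$
is $1/(2d)$, so the terms $y>10^{-4}$ contribute $O(n/d)$ to the sum in
Eq.~(\ref{Delta}). For the others, use $1-\cos k\ge2k^2/\pi^2$ on $[-\pi,\pi]$.
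The exponential Markov inequality gives
\[
{\rm Prob}(y\le s)\le\big[{\rm e}\,(\ell^{-1}+\sqrt s)\big]^d .
\]
A nonzero $y\le s$ exists only if $\ell^{-1}\le\sqrt{ds}$. So for
$s\le10^{-4}$ and $d\ge3$,
\[
{\rm Prob}(0<y\le s)\le(2{\rm e}\sqrt{ds})^3\,(0.94)^{d-3}.
\]
The remaining terms thus contribute $o(n)$ to the sum, uniformly in $\ell$.
\end{proof}

\section{Conclusion}

The disagreement between EMA and the full-connectivity model is not a defect of
the complete graph. A bond has only two ends, so the fluctuations of the bonds
at a node act coherently and leave a Gaussian component in the spectrum. Under
the assumptions of Theorem~\ref{t2}, the network solved in \cite{F} comes as
close to the semicircle as any network can, in every moment. That theorem also
exhibits a small parameter for the EMA density at large connectivity. It is the
inverse number $1/r$ of nodes per bond: the least possible kurtosis is
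$2+r^{-2}$, and $\gamma_r$ tends to the semicircle as $r\to\infty$.

We have not found the best constant in Theorem~\ref{t1}. It lies between $28/13$
and $9/4$, and we expect the latter value. Our result on the conductivity is
restricted to the hypercubic lattice. No statement for all geometries should be
expected there, since hierarchical composites are known to realize the
effective-medium conductivity \cite{Milton}.

\appendix
\section{A digression on the moment expansion, Eq.~(\ref{expansion})}

Expanding the trace gives
\[
\Tr Y_V^{2k}=\zeta^k\sum\ \prod_{s=1}^{2k}
\frac{h_{e_s}\,b_{e_s}(i_{s-1})\,b_{e_s}(i_s)}{d_{i_{s-1}}}.
\]
The sum runs over closed walks $i_0,e_1,i_1,\dots,e_{2k},i_{2k}=i_0$ with
$i_{s-1},i_s\in e_s\cap V$. A step may stay at the same node. Only walks that
use every bond an even number of times survive the averaging.

Call a step \emph{fresh} if its bond has not been used before and meets the
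earlier bonds in no node other than the current one. Given the past of the walk,
the sum of $1/d_{i_{s-1}}$ over all choices of $(e_s,i_s)$ is at most $r$. Two
nodes lie in at most one common bond, so at most $2k(r+1)$ bonds give a step
that is not fresh. As $d_i\ge\zeta/\Lambda$ on $V$, the sum over those choices
is $O(1/\zeta)$. Consequently all walks with more than $k$ non-fresh steps
together contribute $O(n/\zeta)$, even in absolute value.

Any other surviving walk uses $k$ bonds, each exactly twice, and each first use
is fresh. The incidence graph of these bonds and their nodes is then a tree. In
particular, two different nodes of a bond $e$ cannot be joined in this graph by
a path avoiding $e$.

Place the steps on a circle, label the arcs between them by the nodes $i_s$, and
join the two uses of each bond by a chord. This defines a pairing $\pi$.
Consider a chord $(s,t)$ with bond $e$. The parts of the walk on its two sides
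avoid $e$, so $i_s=i_{t-1}$ and $i_t=i_{s-1}$. If the chord is crossed, both
parts pass through the bond of the crossing chord, and so $i_s=i_t$ as well. It
follows that all arcs of a region of $\pi$ carry the same label.

For any walk with this last property, and with equal bonds at the ends of each
chord, the signs cancel. A chord whose sides are labelled $i,j$ contributes
$\zeta/(d_id_j)$, and summing over the bonds containing $i$ and $j$ gives
$v_{ij}$. The sum over all such walks is exactly $Z_\pi$. It includes the tree
walks with pairing $\pi$, and its other terms have more than $k$ non-fresh
steps. This proves Eq.~(\ref{expansion}).

For the off-diagonal part $O$, no step may stay at the same node. Tree walks
then have no crossed chords. There are at most $4^k$ noncrossing pairings, so
Eq.~(\ref{upper}) gives the bound used in Step 6.

\begin{thebibliography}{99}
\bibitem{Dykhne} A.~M.~Dykhne, Sov. Phys. JETP {\bf 32}, 63 (1971).
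\bibitem{JL} Th.~Jonckheere and J.~M.~Luck, J. Phys. A {\bf 31}, 3687 (1998);
cond-mat/9803209.
\bibitem{Kirk} S.~Kirkpatrick, Rev. Mod. Phys. {\bf 45}, 574 (1973).
\bibitem{F} Y.~V.~Fyodorov, \emph{Spectral properties of random reactance
networks and random matrix pencils}, J. Phys. A {\bf 32}, 7429 (1999);
cond-mat/9906085.
\bibitem{BDJ} W.~Bryc, A.~Dembo and T.~Jiang, Ann. Probab. {\bf 34}, 1 (2006).
\bibitem{HL} J.~Huang and B.~Landon, \emph{Spectral statistics of sparse
Erd\H{o}s--R\'enyi graph Laplacians}, arXiv:1510.06390.
\bibitem{CH} A.~Chatterjee and R.~S.~Hazra, \emph{Spectral properties for the
Laplacian of a generalized Wigner matrix}, Random Matrices Theory Appl.
{\bf 11} (2022).
\bibitem{cavity} J.~D.~da Silva, D.~Tapias, P.~Sollich and F.~L.~Metz,
arXiv:2408.13322.
\bibitem{MS} F.~L.~Metz and J.~D.~Silva, arXiv:2007.15155.
\bibitem{Luck} J.~M.~Luck, Phys. Rev. B {\bf 43}, 3933 (1991).
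\bibitem{OB} N.~A.~Olekhno and Y.~M.~Beltukov, arXiv:1801.09233.
\bibitem{Kun} D.~Kunisky, \emph{Generic MANOVA limit theorems for products of
projections}, arXiv:2301.09543.
\bibitem{HZG} M.~Haikin, R.~Zamir and M.~Gavish, \emph{Frame moments and Welch
bound with erasures}, Proc. IEEE Int. Symp. Inf. Theory (2018).
\bibitem{AE} P.~Akara-pipattana and O.~Evnin, arXiv:2212.06499.
\bibitem{LS} J.~L.~X.~Li and B.~Szegedy, \emph{On the logarithmic calculus and
Sidorenko's conjecture}, arXiv:1107.1153.
\bibitem{HRS} J.~W.~Helton, R.~Rashidi Far and R.~Speicher, Int. Math. Res. Not.
(2007), rnm086.
\bibitem{LP} F.~Lust-Piquard, C. R. Acad. Sci. Paris S\'er. I {\bf 303}, 289
(1986).
\bibitem{BB} M.~Bo\.zejko and W.~Bo\.zejko, \emph{Generalized Gaussian processes
and relations with random matrices and positive definite functions on
permutation groups}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. {\bf 18}
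(2015).
\bibitem{Lehner} F.~Lehner, European J. Combin. {\bf 23}, 1025 (2002).
\bibitem{Milton} G.~W.~Milton, Commun. Math. Phys. {\bf 99}, 463 (1985).
\end{thebibliography}
\end{document}
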